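# Lexicographic POMDPs: From the Arithmetical Hierarchy to the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lexicographic POMDP (LPOMDP) optimizes several discounted objectives in order of priority, with slack. We determine how hard it is to solve its defining equations, those of Lexicographic Value Iteration (LVI), for finite models with rational data. With a fixed ordering of $k\ge2$ objectives, approximating the last value function is Turing equivalent to the $(k-1)$-st iterate of the halting problem. For every rational discount factor and slack vector, a single two-state model attains this bound. Hence, for $k\ge3$, no algorithm converges to that value function in general. When the ordering may depend on the belief, the existence of an exact solution on the belief simplex is complete for existential third-order arithmetic. Two objectives, four actions and one separating hyperplane suffice. In particular, there is a finite LPOMDP that has a solution if and only if the continuum hypothesis holds. On the beliefs reachable from a given rational initial belief, existence is $\Sigma^1_1$-complete.

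## 1 Introduction

Planning problems often have several objectives with no agreed exchange rate [Roijers *et al.*, 2013]. A lexicographic preference needs none, since each objective only chooses among the actions that the more important ones accept. Building on Rangcheng *et al.* [2001], Wray and Zilberstein [2015] combined this idea with partial observability and *slack*, a tolerance for slightly suboptimal actions. They called the model an LPOMDP, and proposed Lexicographic Value Iteration (LVI) and a point-based approximation (LPBVI) to solve it.

Their work raises two basic questions. First, LVI takes each objective to its limit before starting the next. Can a finite computation approximate the result? For one discounted objective it can, by truncating the horizon.

The second question comes from semi-autonomous driving, where the priorities should change when the driver is tired. The fully observable model allows this [Wray *et al.*, 2015]. Wray and Zilberstein described the counterpart in which the ordering depends on the belief, and left it open. When does such a model have a solution?

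We give an exact classification for both questions. With a fixed ordering, every objective after the first costs one Turing jump, even with two states and constant additive error (Theorem 1). With a belief-dependent ordering, any sentence of existential third-order arithmetic can be translated into a finite LPOMDP that has a solution exactly when the sentence is true (Theorem 2). The continuum hypothesis (CH) is such a sentence. So the usual axioms of set theory (ZFC), if consistent, do not settle whether a certain finite discounted planning problem has an optimal belief-based policy.

The classical lower bounds for POMDPs concern exact thresholds or undiscounted criteria [Madani *et al.*, 2003], and related threshold results hold for small fixed automata [Rote, 2024]. For fully observable problems with a global form of slack, Pineda *et al.* [2015] proved NP-hardness. The closest work to Theorem 1 is by Leike and Hutter [2015]. They observed that detecting ties can cost one level of the arithmetical hierarchy, and proved lower bounds at its first few levels for semicomputable environments. On the side of Theorem 2, finite turn-based games can lack deterministic stationary equilibria [Zinkevich *et al.*, 2005], and Bayesian games can lack measurable equilibria [Simon, 2003]. Ben-David *et al.* [2019] showed that a learning problem over the real line is independent of ZFC. Our instance is a finite table of rational numbers.

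Our proofs draw on logic programming. Fixed priorities behave like stratified negation [Apt and Blair, 1990], and changing priorities behave like negation under the stable model semantics [Marek *et al.*, 1994]. Other borrowed devices are credited where they are used.

Section 2 defines the problem. Section 3 shows how to compute with LPOMDPs, and Section 4 proves the two theorems. Section 5 discusses what they imply for solvers, and Section 6 concludes.

## 2 Problem Definition

**Definition 1.** An **LPOMDP** consists of:

- finite sets $S$, $A$ and $\Omega$ of states, actions and observations;
- transition probabilities $T(s,a,s')$ and observation probabilities $O(a,s',\omega)$;
- rewards $R_1,\dots,R_k:S\times A\to\mathbb R$ and a discount factor $\gamma\in(0,1)$;
- one-step slacks $\eta_1,\dots,\eta_k\ge0$;
- an ordering $o_b$ of the objectives for each belief $b\in\triangle(S)$.

All numbers are rational unless we say otherwise. The total slacks $\delta_i$ of Wray and Zilberstein correspond to $\eta_i=(1-\gamma)\delta_i$. The ordering is *fixed* if $o_b=(1,\dots,k)$ for all $b$. In general it is constant on each cell of a finite partition defined by rational linear inequalities.

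Let $b^{a\omega}$ be the posterior after action $a$ and observation $\omega$. For a bounded function $\mathbf V:\triangle(S)\to\mathbb R^k$, put

$$Q_i(b,a)=\sum_s b(s)R_i(s,a)+\gamma\sum_\omega \Pr(\omega\mid b,a)\,V_i(b^{a\omega}).\tag{1}$$

**Definition 2.** A bounded $\mathbf V$ is a **solution** if the following equations hold at every belief $b$. Start from $A_1(b)=A$. For each rank $r=1,\dots,k$, with $i=o_b(r)$,

$$V_i(b)=\max_{a\in A_r(b)}Q_i(b,a),\qquad A_{r+1}(b)=\{a\in A_r(b):Q_i(b,a)\ge V_i(b)-\eta_i\}.\tag{2}$$

An **LVI policy** for $\mathbf V$ chooses $\pi(b)\in A_{k+1}(b)$ at every $b$.

These are the fixed-point equations of LVI. All sums are finite, so no measurability is required. With a fixed ordering there is exactly one solution, because the equation for $V_i$ is a contraction once $A_i$ is known.

With zero slack, (2) says that $\mathbf V(b)$ is the lexicographic maximum of the vectors $\mathbf Q(b,a)$ under $o_b$. A solution then exists exactly when some belief-based policy is *optimal*, meaning that it always picks a best action with respect to its own value function. Randomization does not affect this, since all best actions have the same vector $\mathbf Q(b,a)$.

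We write $\emptyset^{(m)}$ for the $m$-th iterate of the halting problem, and use two standard facts [Soare, 1987]. By Post's theorem, a set is $\Sigma^0_{m+1}$ exactly when it is computably enumerable relative to $\emptyset^{(m)}$. By the limit lemma, a set is a pointwise limit of a computable sequence of guesses exactly when it is $\Delta^0_2$.

A $\Sigma^1_1$ sentence has the form $\exists Z\subseteq\mathbb N\ \psi(Z)$, where $\psi$ is *arithmetical*, that is, it quantifies only over natural numbers. A $\Sigma^2_1$ sentence, or sentence of existential third-order arithmetic, has the form $\exists\mathcal X\subseteq2^{\mathbb N}\ \chi(\mathcal X)$, where $\chi$ quantifies over natural numbers and sets of natural numbers.

## 3 Computing with LPOMDPs

We give two ways to embed computation in an LPOMDP with zero slack. We first show that slack can be added afterwards. Throughout, $e_j$ denotes a unit vector.

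### 3.1 Slack

Suppose each state $s$ is assigned an ordering $o_s$. Call a belief $b$ *regular* if $o_s=o_b$ on its support. The ordering is *visible* if some assignment makes every posterior regular. With a fixed ordering, every belief is regular.

**Proposition 1 (Adding Slack).** Let $M$ have zero slack. Suppose that its ordering is fixed, or that it is visible and $k=2$. For any rational $\eta\ge0$, one can compute a model $M'$ with slack $\eta$, the same states and orderings, and $k$ copies $(a,1),\dots,(a,k)$ of each action, such that $M$ and $M'$ have the same solutions when restricted to regular beliefs. At a regular belief, $(a,k)\in A'_k(b)$ if and only if $a\in A_k(b)$, and

$$A'_{k+1}(b)=\{(a,k):a\in A_k(b),\ Q_i(b,a)\ge V_i(b)-\eta_i\},\qquad i=o_b(k).$$

*Proof.* Let $B=\max|R_i(s,a)|/(1-\gamma)$. The copy $(a,j)$ has the dynamics and rewards of $a$, less a charge. In state $s$, its charge in the objective $i=o_s(r)$ is $\eta_i$ if $j>r$, zero if $j=r$, and $\eta_i+2B+1$ if $j<r$.

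Take any $\mathbf V$ bounded by $B$ on regular beliefs, so that the uncharged values satisfy $|Q_i|\le B$. Fix a regular $b$, and run the successive maximizations and restrictions of (2) in both models. We claim that the copies in $A'_r(b)$ with $j\ge r$ are exactly those with $a\in A_r(b)$.

This is clear for $r=1$. Assume it for $r$, let $i=o_b(r)$, and put $v=\max_{a\in A_r(b)}Q_i(b,a)$. A copy with $j<r$ has value below $v-\eta_i$. A copy in $A'_r(b)$ with $j\ge r$ has value at most $v$, and one with $j=r$ attains $v$. So the maximum in $M'$ is also $v$, and a copy with $j>r$ survives exactly when $Q_i(b,a)=v$. This proves the claim. It also shows that the two models impose the same equations on such a $\mathbf V$ at regular beliefs, and it gives the stated action sets.

It remains to show that every solution is bounded by $B$ on regular beliefs. In $M$, each $V_i(b)$ equals some $Q_i(b,a)$, which gives the bound. In $M'$ with a fixed ordering, it follows from uniqueness. In $M'$ with $k=2$, the first maximum is uncharged, and the copy $(a,2)$ of a maximizer survives. Each $V_i(b)$ therefore lies between the least and the greatest uncharged $Q_i(b,a)$, which again gives the bound.

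Finally, irregular beliefs never occur as posteriors in (1), so a solution on the regular beliefs extends uniquely to all beliefs. □

### 3.2 Counter Programs in Two States

A *program* has finitely many labels, $d$ counters, a set of *seed* labels, and finitely many rules

$$q(c)\leftarrow q_1(c+u_1),\dots,q_t(c+u_t),\qquad u_l\in\mathbb Z^d,\quad t\ge0.$$

A *configuration* is an expression $q(c)$ with $c\in\mathbb N^d$. A set of configurations is *closed* if each member is either $q(0)$ for a seed $q$, or the head of a rule whose premises all lie in the set. A configuration is *safe* if it lies in some closed set. A rule with head label $q$ is *valid* at $q(c)$ if all its premises are safe configurations.

We turn a program into a model with states $s_0,s_1$ that never change. The belief $b_z=(1,z)/(1+z)$ stores a configuration in the prime factorization of $z$, as in FRACTRAN [Conway, 1987]. Every action is available at every belief, so the first objective must enforce the rules.

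**Anchors.** Add two seed labels $\top_1,\top_2$, with the rules $\top_t(c)\leftarrow\top_1(c-e_j),\top_2(c-e_j)$ for all $t$ and $j$. All their configurations are safe. Add the premises $\top_1(c),\top_2(c)$ to every original rule. This does not affect safety, and every rule now has two *anchor* premises.

**Codes.** Let $\Lambda=4/\gamma$. Choose distinct primes $w_q$ for the labels and $\xi_j$ for the counters. Make each of them, other than $w_{\top_1}$ and $w_{\top_2}$, at least $\Lambda\max(w_{\top_1},w_{\top_2})$. Put

$$z(q,c)=w_q^{-1}\prod_j\xi_j^{-c_j}.$$

This map is injective, even for $c\in\mathbb Z^d$. For premise $l$ of a rule, the ratio $\lambda_l=z(q_l,c+u_l)/z(q,c)$ does not depend on $c$. Anchor premises have $\lambda_l\ge\Lambda$.

**Weights.** Give each non-anchor premise the weight $p_l=\varepsilon/\lambda_l$. Give each anchor premise the weight $p_l=(1-\varepsilon\sigma)/(2\lambda_l^2)$, where $\sigma$ is the sum of the rule's non-anchor ratios. For a small enough rational $\varepsilon>0$, all weights are positive and every rule satisfies

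$$\sum_lp_l\lambda_l^2=1,\qquad\sum_lp_l\lambda_l\le\frac\gamma2,\qquad\sum_lp_l\le\frac\gamma2.\tag{3}$$

**Actions.** There is one action per rule. It produces observation $l$ with probability $p_l/\gamma$ in $s_0$ and $p_l\lambda_l/\gamma$ in $s_1$, and otherwise reveals the state. Observation $l$ thus moves the belief from $b_z$ to $b_{\lambda_lz}$. There is also one action per seed, and an action *quit*. These always reveal the state. The first reward is as follows.

| Action | $R_1(s_0,a)$ | $R_1(s_1,a)$ |
|---|---|---|
| rule | $0$ | $2\sum_lp_l\lambda_l-2$ |
| seed $q$, with $\zeta=z(q,0)$ | $-\zeta^2$ | $2\zeta-2$ |
| quit | $-2$ | $0$ |

Then $V_1=0$ at both corners of the simplex. The set $A_2$ consists of all rules at $s_0$, and of *quit* alone at $s_1$. If $V_i$ vanishes at both corners and $f_i(z)=(1+z)V_i(b_z)$, then (1) becomes

$$(1+z)Q_i(b_z,a)=R_i(s_0,a)+zR_i(s_1,a)+\sum_lp_lf_i(\lambda_lz),\tag{4}$$

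where the sum is empty for seeds and for *quit*.

**Proposition 2 (Enforcing the Rules).** Let $q(c)$ be safe and $z=z(q,c)$. Then $A_2(b_z)$ consists of the rules valid at $q(c)$, together with the seed action of $q$ if $q$ is a seed and $c=0$.

*Proof.* Put $g(z)=f_1(z)+2z$ for $z>0$. By (4),

$$g(z)=\max\Big\{2z-2,\ \ \max_{\text{seeds}}\,(2\zeta z-\zeta^2),\ \ \max_{\text{rules}}\sum_lp_l\,g(\lambda_lz)\Big\}.\tag{5}$$

By (3), the right side is a monotone contraction in the norm $\sup_z|g(z)|/(1+z)$.

*An upper bound.* Let $\Phi(z)=z^2$ for $z\le1$ and $\Phi(z)=2z-1$ for $z\ge1$, so that $\Phi(z)\le\min(z^2,2z)$. Substitute $\Phi$ for $g$ on the right of (5). The *quit* term is less than $\Phi(z)$. A seed term is at most $\Phi(z)$, with equality only at $z=\zeta$. A rule term is at most $z^2=\Phi(z)$ when $z\le1$, and at most $z<\Phi(z)$ when $z>1$. Hence $g\le\Phi$.

Let $C=\{z:g(z)=\Phi(z)\}$. The same inequalities show that $C\subseteq(0,1]$. They also show that, for $z\in C$, each action in $A_2(b_z)$ is either a seed with $\zeta=z$ or a rule with $\lambda_lz\in C$ for all $l$.

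*Safe codes lie in $C$.* Seed codes do, by (5). At any other safe code, a valid rule gives

$$(\Phi-g)(z)\le\sum_lp_l\,(\Phi-g)(\lambda_lz),$$

and every $\lambda_lz$ is a safe code. So the supremum of $(\Phi-g)(z)/(1+z)$ over safe codes is at most $\gamma/2$ times itself, and it is zero.

*Every point of $C$ is a safe code.* We first show that each $z\in C$ codes a configuration, whose label is the head label of every rule in $A_2(b_z)$. We treat $z>\Lambda^{-n}$ by induction on $n$. The case $n=0$ is vacuous.

If a seed action is optimal at $z$, then $z$ is its code. Suppose a rule with head label $q$ is optimal. Its two anchor successors lie in $C$ and are at least $\Lambda z$, so by induction both code configurations. Their ratio is $w_{\top_2}/w_{\top_1}$. By unique factorization, they are $z(\top_1,c')$ and $z(\top_2,c')$ for the same $c'\in\mathbb N^d$. Therefore $z=z(q,c')$ for an original rule, and $z=z(q,c'+e_j)$ for an anchor rule. Since codes are injective, this completes the induction.

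It follows that the configurations coded in $C$ form a closed set, so they are safe. It also follows that every optimal rule at a safe code is valid. Conversely, a valid rule or the matching seed contributes $z^2=g(z)$ to (5), so it is optimal. □

### 3.3 Networks with Two Orderings

For $v\in\mathbb R^2$ and an ordering $o\in\{12,21\}$, let $[v]_o$ be the larger of $v$ and $0$ in that lexicographic order. Fix a finite set $H$. A *network* is a finite system of equations, one for each *gate* $g$, for bounded functions $W_g:\triangle(H)\to\mathbb R^2$:

$$W_g(\beta)=\Big[\ell_g(\beta)+\sum_jc_j\,W_{g_j}(\beta K_j)\Big]_{o_g}.\tag{6}$$

Here $\ell_g$ is a rational linear map, the inputs $g_j$ are distinct gates, and the $K_j$ are rational stochastic matrices on $H$. The coefficients $c_j$ are nonzero rationals with $\sum_j|c_j|\le\gamma$. Cycles are allowed.

Negative coefficients cannot serve as probabilities. We remove them by writing each gate as a difference of two values. A similar offset device is used for fully observable MDPs by Balaji *et al.* [2019].

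**Proposition 3 (Realizing a Network).** From a network one can compute a zero-slack LPOMDP with two objectives, two actions and a visible ordering determined by one hyperplane, which has a solution if and only if the network does.

*Proof.* A state consists of a *control* and an element of $H$. The controls are $g^+$ and $g^-$ for each gate $g$, and an absorbing sink with zero reward. Each observation is the new control.

At $g^+$, action 1 pays $\ell_g$. With probability $|c_j|/\gamma$, it applies $K_j$ to the element of $H$ and moves to the control of $g_j$ that has the sign of $c_j$. With the remaining probability it moves to the sink. Action 0 does the same with zero reward and all target signs reversed. At $g^-$, both actions behave like action 0 at $g^+$.

Give the states of $g^\pm$ the ordering $o_g$, and those of the sink the ordering $12$. Let $o_b=12$ exactly when $b$ puts mass at least $1/2$ on states with ordering $12$. Every posterior is concentrated on one control, so the ordering is visible. Values at beliefs concentrated on one control determine all other values. The value at the sink is zero.

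The move to $g_j^\pm$ turns the distribution $\beta$ on $H$ into $\beta K_j$. Given a solution $\mathbf V$, define

$$W_g(\beta)=\mathbf V(g^+,\beta)-\mathbf V(g^-,\beta).\tag{7}$$

Let $\mathbf Q^1$ and $\mathbf Q^0$ be the values of the two actions at $(g^+,\beta)$. Then $\mathbf V(g^-,\beta)=\mathbf Q^0$, and $\mathbf Q^1-\mathbf Q^0$ is the expression inside the brackets in (6). Lexicographic orders are translation invariant, so $W_g=[\mathbf Q^1-\mathbf Q^0]_{o_g}$. This is (6).

Conversely, given a solution $W$, let $N$ be the bounded solution of the contraction

$$N_g(\beta)=\sum_j|c_j|\,N_{g_j}(\beta K_j)+\sum_{j:\,c_j<0}|c_j|\,W_{g_j}(\beta K_j).$$

The same calculation shows that $\mathbf V(g^-,\cdot)=N_g$ and $\mathbf V(g^+,\cdot)=N_g+W_g$ satisfy (2). □

From now on we identify a gate with its function. A gate *carries* the set $P\subseteq\triangle(H)$ if it equals $\phi(\beta)e_1$, where $\phi\ge0$ and $P=\{\phi>0\}$. Let $\theta=\gamma/2$, and suppose that $u$ and $w$ carry sets. The following gates carry the sets that their names indicate.

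- **Test** of a linear inequality $\ell(\beta)>0$: $[\ell(\beta)e_1]_{12}$.
- **Pullback** along $K$: $[\theta u(\beta K)]_{12}$.
- **Or**: $[\theta u+\theta w]_{12}$.
- **And**: $[\theta^2u-\theta[\theta u-\theta w]_{12}]_{12}$, which equals $\theta^2\min(u,w)$.
- **Not**: $[\theta e_1-\theta y']_{12}$, where $y=[e_2-\theta u]_{12}$ and $y'=[e_1-\theta y]_{21}$.

For the last item, $(y,y')=(e_2,0)$ where $u=0$, and $(y,y')=(0,e_1)$ elsewhere. An identity pullback can be inserted whenever two inputs must be made distinct.

**Proposition 4 (Recursion).** Consider a possibly cyclic block of pullback, or, and and gates whose outside inputs carry sets. It has exactly one bounded solution. Its gates carry the least solution of the corresponding set equations.

*Proof.* The first coordinate of $[v]_{12}$ is $\max(v_1,0)$, so the first coordinates satisfy a contraction. The second coordinate has absolute value at most $|v_2|$. No constant or outside input contributes to it, so all second coordinates vanish. Conversely, the fixed point of the contraction, with zero second coordinates, is a solution.

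After eliminating the inner gate of each conjunction, the contraction consists of scaled pullbacks, sums and minima, so it is monotone. Its iterates from zero increase to the fixed point. Their supports are the finite stages of the least solution of the set equations. □

## 4 Theoretical Analysis

Theorem 1 treats fixed orderings, using the counter programs. Theorem 2 treats belief-dependent orderings, using the networks.

### 4.1 Fixed Orderings

**Theorem 1 (One Jump per Objective).** Consider LPOMDPs with a fixed ordering of $k\ge2$ objectives.

(a) Given a model and a rational belief $b$, the relation $a\in A_k(b)$ is $\Pi^0_{k-1}$, and $V_k(b)$ can be computed to any precision with the oracle $\emptyset^{(k-1)}$.

(b) For every rational $\gamma\in(0,1)$ and rational $\eta\ge0$, there are a two-state model, an action $a^*$, a computable sequence of rational beliefs $b^n$, and a $\Pi^0_{k-1}$-complete set $X$ with the following properties.

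- If $n\in X$, then $V_k(b^n)=0$ and every LVI policy plays $a^*$ at $b^n$.
- If $n\notin X$, then $V_k(b^n)\le-1$ and $a^*\notin A_k(b^n)$.

*Proof.* (a) Suppose that $\emptyset^{(i-1)}$ decides $A_i$ at rational beliefs, as it does for $i=1$. Unrolling the equation for $V_i$ to depth $h$ visits finitely many rational beliefs, and has error at most $\gamma^h\max|R_i|/(1-\gamma)$. So this oracle approximates $V_i$ and $Q_i$. The strict inequality $Q_i(b,a)<V_i(b)-\eta_i$ is then enumerable relative to it. By Post's theorem, membership in $A_{i+1}$ is $\Pi^0_i$, and the induction continues.

(b) Let $m=k-1$. By the normal form for arithmetical sets, there is a counter machine [Minsky, 1967] for which the following recursion defines a $\Pi^0_m$-complete set $X=X_m$:

$$X_1(n_1,\dots,n_m)\iff\text{the machine does not halt on }(n_1,\dots,n_m),$$

$$X_i(n_i,\dots,n_m)\iff\forall n\ \neg X_{i-1}(n,n_i,\dots,n_m).$$

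*The program.* We implement zero tests by branching, following Lincoln *et al.* [1992]. Take seed labels $Z_j$, with rules $Z_j(c)\leftarrow Z_j(c-e_i)$ for $i\ne j$. Then $Z_j(c)$ is safe exactly when $c_j=0$.

Each machine instruction gets a label. An increment has the rule $q(c)\leftarrow q'(c+e_j)$. A conditional decrement has the two rules $q(c)\leftarrow q'(c-e_j)$ and $q(c)\leftarrow Z_j(c),q''(c)$. The halting instruction has no rule. Thus $\mathrm{start}(c)$ is safe exactly when the machine does not halt from $c$.

Add labels $D_i^t$ and $E_i^t$ for $1\le i<m$ and $t\in\{0,1\}$, and a label $D_m^0$. Their rules are:

$$\begin{aligned}
\textit{claim:}\quad&D_1^t(c)\leftarrow\mathrm{start}(c), &&D_i^t(c)\leftarrow E_{i-1}^0(c)\quad(i\ge2),\\
\textit{pass:}\quad&D_1^t(c)\leftarrow\text{(no premises)}, &&D_i^t(c)\leftarrow E_{i-1}^1(c)\quad(i\ge2),\\
\textit{search:}\quad&E_i^t(c)\leftarrow D_i^t(c),\ E_i^t(c+e_i).
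\end{aligned}$$

The configurations with these labels form a closed set, by the pass and search rules, so they are all safe.

Build the model of Section 3.2 with zero slack. For $i<m$, the claim rule of $D_i^1$ pays 1 in objective $i+1$, in state $s_1$ only. The pass rule of $D_m^0$ pays $-(1+\eta_k)$ in objective $k$, in both states. All other rewards in objectives $2,\dots,k$ are zero.

All values vanish at the corners. Indeed, only *quit* survives at $s_1$, and a rule with zero reward in every objective survives at $s_0$. By Proposition 2, actions in $A_2$ lead from a safe code only to a corner or to the premises of a valid rule.

*The intermediate objectives.* For $2\le j<k$, define $v_j(q(c))=f_j(z)/z$ at $z=z(q,c)$. Objective $j$ pays only in $s_1$, so $0\le v_j\le1/(1-\gamma)$. Anchors have $v_j=0$. By (4), the value of a rule on this scale is $R_j(s_1,a)$ plus $\varepsilon$ times the sum of $v_j$ over its non-anchor premises. In particular,

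$$v_j(E_i^t(c))=\sum_{n\ge0}\varepsilon^{n+1}\,v_j(D_i^t(c+ne_i)).\tag{8}$$

Let $c$ hold $n_i,\dots,n_m$ in counters $i,\dots,m$, and zero elsewhere. We prove three statements by induction on $i$.

1. At $D_i^t(c)$, the pass rule lies in $A_{i+1}$. The claim rule lies in $A_{i+1}$ exactly when $X_i(n_i,\dots,n_m)$ holds.
2. If $i<m$, then $v_j(D_i^0(c))=v_j(D_i^1(c))$ for $2\le j\le i$.
3. If $i<m$, then $v_{i+1}(D_i^t(c))$ is $t$ when $X_i(n_i,\dots,n_m)$ holds, and 0 otherwise.

Statement 3 follows from statement 1, because objective $i+1$ pays nothing after $D_i^t$ is left. For $i=1$, statement 1 is Proposition 2 and statement 2 is vacuous.

Let $i\ge2$. Both rules of $D_i^t$ are valid, so they tie in objective 1. By (8) and statement 2 for $i-1$, they also tie in objectives $2,\dots,i-1$. By (8) and statement 3 for $i-1$, the claim rule has value 0 in objective $i$, and the pass rule has value

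$$\sum_{n\,:\,X_{i-1}(n,n_i,\dots,n_m)}\varepsilon^{n+2}.$$

This is nonnegative, and it is zero exactly when $X_i(n_i,\dots,n_m)$ holds. That proves statement 1. The values of the two rules in objectives $2,\dots,i$ do not depend on $t$, which proves statement 2.

*The last objective.* Let $b^n$ code $D_m^0(ne_m)$. Then $A_k(b^n)$ consists of the pass rule, together with the claim rule if $n\in X$. Objective $k$ pays nothing after the first step. So $V_k(b^n)=0$ if $n\in X$, and $V_k(b^n)=-(1+\eta_k)$ otherwise.

Apply Proposition 1, and let $a^*$ be the $k$-th copy of the claim rule of $D_m^0$. When $n\in X$, the pass rule falls short by more than $\eta_k$, so $A'_{k+1}(b^n)=\{a^*\}$. □

Both parts are uniform in $k$. Therefore, when $k$ is part of the input, approximating the value of a two-state LPOMDP is Turing equivalent to deciding the truth of arbitrary sentences of first-order arithmetic.

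### 4.2 Belief-Dependent Orderings

With two orderings, the equations can leave a free choice at each belief. They can also be unsatisfiable at a belief. We use the first effect to guess a function on the reals, and the second to check it.

**Theorem 2 (Third-Order Completeness).** Given a $\Sigma^2_1$ sentence $\varphi$, a rational $\gamma\in(0,1)$ and rational $\eta_1,\eta_2\ge0$, one can compute an LPOMDP such that ZFC proves:

$$\text{the LPOMDP has a solution}\iff\varphi.$$

It has two objectives and at most four actions, and its ordering is determined by one hyperplane. With zero slack, two actions suffice. Conversely, for every LPOMDP, the existence of a solution is expressed by a $\Sigma^2_1$ sentence computable from the model.

*Proof.* For the converse, code $\mathbf V$ by the set of triples $(b,i,r)$ with $r$ rational and $r<V_i(b)$. Boundedness and (2) are then statements that quantify only over reals and integers.

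For the main claim, by Propositions 1 and 3 it suffices to build a network that has a solution exactly when $\varphi$ holds.

*Step 1: a normal form.* Write $\varphi=\exists\mathcal X\,\chi$ with $\chi$ in prenex form. Name each number in the prefix by a set, using its least element, or 0 if it is empty. The prefix can then be written as $\forall u_1\exists v_1\cdots\forall u_t\exists v_t$, over subsets of $\mathbb N$. The matrix is arithmetical, apart from atoms $u_i\in\mathcal X$ and $v_i\in\mathcal X$.

By the axiom of choice, we may replace each $v_i$ by a Skolem function of the join $w_i=u_1\oplus\dots\oplus u_i$. Pack these functions and the indicator of $\mathcal X$ into the components of one function $F:2^{\mathbb N}\to2^{\mathbb N}$. Now quantify universally over all $u_i,v_i,w_i$. Require the matrix to hold whenever each $w_i$ is the stated join and each $v_i$ is the appropriate component of $F(w_i)$. These side conditions are arithmetical.

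Next, identify $2^{\mathbb N}$ with the middle-thirds Cantor set. Let $\rho_0,\rho_1,\dots$ be a computable list of the dyadic rationals in $[0,1)$. Membership of $x\in[0,1]$ in the Cantor set, and the digits of such an $x$, are arithmetical in $\{n:\rho_n<x\}$. So $\varphi$ is equivalent to

$$\exists F:[0,1]\to2^{\mathbb N}\quad\forall x_1,\dots,x_m\in[0,1]\quad\psi,\tag{9}$$

where $\psi$ is an arithmetical formula with no free number variables and with additional atoms $\rho_n<x_j$ and $n\in F(x_j)$.

*Step 2: registers.* Let $H=\{0,1\}^d$, with $d\ge2$ large enough for all variables and work space below. Register $j$ of a distribution $\beta$ holds the marginal $x_j=\beta(h_j=1)$.

Stochastic matrices can set a bit to 0 or 1, do so with probability $1/2$, or copy another bit into it. They perform the assignments

$$x_j\leftarrow0,\qquad x_j\leftarrow1,\qquad x_j\leftarrow x_j/2,\qquad x_j\leftarrow(1+x_j)/2,\qquad x_j\leftarrow x_i.$$

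The other registers are unchanged, whatever the correlations in $\beta$.

Store a natural number $n$ as $2^{-n}$. Zero, successor and copy are then available. Two stored numbers are equal when $x_i<2x_j$ and $x_j<2x_i$, and unequal when $x_i<x_j$ or $x_j<x_i$. These are the operations of an unlimited register machine, which can compute every partial recursive function [Cutland, 1980].

Consider such a machine that initializes its work registers, may use all the assignments above, and ends with a strict linear test. Let $P_l$ be the set of distributions from which it accepts when started at line $l$. For an assignment, $P_l$ is a pullback of $P_{l+1}$. For a jump to line $l'$ on equality,

$$P_l=(\mathrm{Equal}\cap P_{l'})\cup(\mathrm{Unequal}\cap P_{l+1}).$$

On correctly stored inputs, the least solution of these equations describes acceptance. By Proposition 4, a block of gates carries it.

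Give each variable its own register, with $x_1,\dots,x_m$ in the first $m$. Say that a gate *represents* a formula if it carries a set that agrees with the formula at every $\beta$ in which the free number variables are correctly stored. We have shown that the graphs of addition and multiplication are represented. So is the atom $\rho_n<x_j$: a machine writes $\rho_n$ into a spare register, from its last binary digit to its first, and then compares it with $x_j$.

*Step 3: guessing $F$.* Add two gates, evaluated at the same $\beta$:

$$U=[e_1-\theta U']_{21},\qquad U'=[e_2-\theta U]_{12}.$$

Each gate equals either 0 or its argument. They cannot both be 0. If both equal their arguments, then $U'=(e_2-\theta e_1)/(1-\theta^2)$, which is negative under the ordering $12$. The remaining cases give $(U,U')=(e_1,0)$ and $(U,U')=(0,e_2)$, and both satisfy the equations. Thus $U$ carries a set $\mathcal U\subseteq\triangle(H)$, and every set arises in this way.

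Queries to $\mathcal U$ must not depend on correlations or on irrelevant registers. Let $K_{ij}$ send $h$ to $(h_i,0,\dots,0)$ or to $(0,h_j,0,\dots,0)$, each with probability $1/2$. Then $\beta K_{ij}=\mu(x_i,x_j)$, where $\mu(x,y)$ puts mass $x/2$ on $(1,0,\dots,0)$, mass $y/2$ on $(0,1,0,\dots,0)$, and the rest on the zero vector. Define

$$F(x)=\{n:\mu(2^{-n},x)\in\mathcal U\}.\tag{10}$$

Since $\mu$ is injective, every function $F:[0,1]\to2^{\mathbb N}$ arises from some $\mathcal U$. If $n$ is stored in register $i$, the pullback of $U$ along $K_{ij}$ represents $n\in F(x_j)$.

*Step 4: evaluating $\psi$.* The gates of Section 3.3 handle the Boolean connectives. Suppose that $u$ represents a formula with a free number variable $n$. Form the recursive block that sets $w$ to the disjunction of $u$ and the pullback of $w$ along $n\leftarrow n+1$. By Proposition 4, the pullback of $w$ along $n\leftarrow0$ represents the existential quantification over $n$.

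By induction on formulas, we obtain a gate $u_{\rm bad}$ that represents $\neg\psi$. The blocks are joined acyclically, so every $\mathcal U$ extends uniquely to a solution of all gates built so far. Since $\psi$ has no free number variables, the representation is correct at every $\beta$. Moreover, the first $m$ registers range over all of $[0,1]^m$. Hence $u_{\rm bad}$ vanishes identically if and only if $F$ satisfies (9).

*Step 5: checking $F$.* Add two last gates, evaluated at the same $\beta$:

$$J=[e_2-\theta J']_{12},\qquad J'=\big[\theta u_{\rm bad}+\theta J-\tfrac\theta2e_2\big]_{21}.$$

Suppose that $u_{\rm bad}(\beta)\ne0$. If $J'=0$, then $J=e_2$. The argument of $J'$ then has a positive second coordinate, so $J'\ne0$, a contradiction.

If $J'\ne0$, then $J'$ equals its argument. Its first coordinate is positive, because that of $J$ is nonnegative. Hence $J=0$. The argument of $J'$ then has a negative second coordinate, so $J'=0$, again a contradiction. The equations therefore have no solution at $\beta$.

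Suppose instead that $u_{\rm bad}$ vanishes identically. Then the constant functions $J=ye_2$ and $J'=y'e_2$ solve the equations, where $(y,y')$ is the fixed point of the contraction

$$y=\max(1-\theta y',0),\qquad y'=\theta\max(y-\tfrac12,0).$$

So the network has a solution if and only if (9) holds. The construction is effective, and the argument takes place in ZFC. □

**Corollary 1 (Independence).** For every rational discount factor and slack vector, there is an LPOMDP as in Theorem 2 that has a solution if and only if CH holds. If ZFC is consistent, it neither proves nor refutes that this model has a solution.

*Proof.* We use a classical equivalent of CH [Sierpiński, 1934]. View $F(y)\subseteq\mathbb N$ as a list of sets $F(y)_0,F(y)_1,\dots$, and consider the $\Sigma^2_1$ sentence

$$\exists F:2^{\mathbb N}\to2^{\mathbb N}\ \ \forall x,y\ \ \exists n\ \ \big(x=F(y)_n\ \text{ or }\ y=F(x)_n\big).$$

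Under CH, well-order $2^{\mathbb N}$ in type $\omega_1$, and let $F(y)$ list $y$ and its predecessors. Conversely, suppose that $F$ exists and CH fails. Take a set $\mathcal Y\subseteq2^{\mathbb N}$ of size $\aleph_1$. Some $x$ appears in none of the lists $F(y)$ with $y\in\mathcal Y$. Then the countable list $F(x)$ contains all of $\mathcal Y$, which is impossible.

Apply Theorem 2. The last claim follows from the independence of CH [Gödel, 1940; Cohen, 1963]. □

Halting problems also have instances that ZFC does not settle, but forcing cannot change their answers. Here the same finite model has a solution in one forcing extension and none in another.

**Corollary 2 (No Borel Solution).** For every rational discount factor and slack vector, there is an LPOMDP as in Theorem 2 that has a solution but no Borel measurable solution.

*Proof.* Use (9) to require that, on $2^{\mathbb N}$, the set $F(x)$ differs finitely from $x$, and that $F(x)=F(y)$ whenever $x$ and $y$ differ finitely. Such an $F$ exists by the axiom of choice. By (7) and (10), a Borel solution would give a Borel $F$. The translates of $\{x:F(x)=x\}$ under finite symmetric differences would then partition $2^{\mathbb N}$ into countably many sets of equal fair-coin measure, which is impossible. □

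A planner may only need a solution on the beliefs it can reach. The problem then becomes countable, but it stays beyond every level of the arithmetical hierarchy.

**Corollary 3 (Reachable Beliefs).** Given an LPOMDP and a rational belief $b^0$, deciding whether (2) has a bounded solution on the beliefs reachable from $b^0$ is $\Sigma^1_1$-complete. Hardness holds with two objectives, two actions and zero slack.

*Proof.* The reachable beliefs form a computably enumerable set of rational vectors. A solution on them is coded by one subset of $\mathbb N$ that satisfies an arithmetical condition. This gives membership in $\Sigma^1_1$.

Given a sentence $\exists Z\,\psi_0(Z)$, build the network of Theorem 2 for $\psi=\psi_0(F(x_1))$. Let $b^0=(J^+,\beta^0)$, where $\beta^0$ is concentrated on the zero vector. If $Z$ exists, the constant function $F=Z$ gives a solution at all beliefs.

Conversely, let $\Gamma$ be the set of pairs $(g,\beta)$ reached from $(J,\beta^0)$ by following inputs. The two actions at $g^+$ lead to both signs of every input, and $J$ is an input of its own input $J'$. So both signs of every pair in $\Gamma$ are reachable. By (7), a solution on the reachable beliefs gives a solution of (6) on $\Gamma$.

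Extend its choices for $(U,U')$ arbitrarily to all $\beta$, which defines a function $F$. The uniqueness argument of Proposition 4 applies on $\Gamma$, because $\Gamma$ is closed under inputs. So $u_{\rm bad}(\beta^0)$ has the value that Step 4 assigns to it. Step 5 forces this value to be zero, so $\psi_0(F(0))$ holds. □

## 5 Consequences for Solvers

Wray and Zilberstein prove that LVI converges when each objective is taken to its limit in turn. Theorem 1 shows that these nested limits cannot in general be merged into one computable limit.

**Corollary 4 (No Convergent Solver).** Consider the two-state model of Theorem 1(b). For $k\ge2$, no terminating algorithm computes $V_k$ with error below $1/2$ at all rational beliefs. For $k\ge3$, no algorithm outputs rational estimates $v_t(b)$ such that $\limsup_t|v_t(b)-V_k(b)|<1/2$ at all rational beliefs.

*Proof.* Compare the estimate at $b^n$ with $-1/2$. In the first case this decides $X$. In the second case it computes $X$ in the limit, so $X$ is $\Delta^0_2$. A $\Pi^0_{k-1}$-complete set with $k\ge3$ is not $\Delta^0_2$. □

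This covers LPBVI under any computable schedule of belief sets and horizons. By contrast, single-objective point-based value iteration has an error bound that vanishes as the belief set becomes dense and the horizon grows [Pineau *et al.*, 2006].

No fixed rational choice of slack avoids the lower bound. Choosing it at random, after the model is given, does.

**Proposition 5 (Random Slack).** Fix a model with a fixed ordering, and draw $\eta_1,\dots,\eta_{k-1}$ independently from atomless distributions on $[0,\infty)$. Almost surely, an algorithm with access to their digits can approximate $\mathbf V$ to any precision at every rational belief.

*Proof.* The gaps $V_i(b)-Q_i(b,a)$ at rational beliefs form a countable set that depends only on $\eta_1,\dots,\eta_{i-1}$. Almost surely $\eta_i$ avoids this set. Every comparison in the proof of Theorem 1(a) is then strict, and finite precision settles it without a halting oracle. □

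Our lower bounds are thus worst-case results that rely on exact ties. With positive slack, they concern the one-step action restriction (2), and not the global constraints on expected value studied by Pineda *et al.* [2015]. Theorem 2 concerns exact solutions that are functions of the belief, as in the original model. It makes no claim about history-dependent policies.

## 6 Conclusion

Discounting makes a single POMDP objective approximable, but this does not extend to lexicographic preferences. With a fixed ordering, each additional objective adds exactly one Turing jump, already for two states and for any rational slack. With a belief-dependent ordering, the existence of a solution expresses all of existential third-order arithmetic, including the continuum hypothesis.

We have not tried to minimize the number of states in Theorem 2, and the least number that gives independence remains open. It would also be useful to find conditions on the belief partition that guarantee a solution while still letting priorities respond to the driver's fatigue.
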